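\documentclass[a4paper,11pt]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\tore}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\ph}{\varphi}
\newcommand{\eps}{\epsilon}
\newcommand{\mub}{\overline{\mu}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dv}{div}

\title{Adaptive Biasing Potential methods without a kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The Adaptive Biasing Potential method learns a free energy by smoothing a weighted occupation measure of the sampler with a kernel. Bena\"im and Br\'ehier proved its convergence for each fixed kernel. The limit is close to the free energy only when the kernel is narrow, and their estimates degenerate in that regime. We ask whether the method itself degenerates.

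For a scalar reaction coordinate it does not. The bias converges at rate $t^{-1/2}$, in H\"older norms and in all moments, with constants that do not depend on the kernel. The kernel can then be removed: the limit processes are driven by their own local times and learn the exact free energy. For these processes we prove a central limit theorem, in which the error is independent of the whole record of histograms of the reaction coordinate. For a reaction coordinate of dimension $m\ge 2$ uniformity fails: with bandwidth $\eps$, the bias does not settle before a time of order $\eps^{2-m}\log(1/\eps)$.

The main tools are a Tanaka formula built on a moving scale function, and estimates for a Poisson equation which use no derivative of the bias.
\end{abstract}

\section{Introduction}

Let $V$ be a smooth potential on the torus $\tore^d=(\R/\Z)^d$, normalized so that $\mu(dx)=e^{-V(x)}dx$ is a probability distribution. (The inverse temperature plays no role here and is set to $1$.) Averages $\mu(\ph)$ can be estimated along a trajectory of the overdamped Langevin dynamics $dX^0_t=-\nabla V(X^0_t)dt+\sqrt2\,dW_t$, but this is slow when $V$ has deep wells. A common remedy is to select a few slow coordinates and to remove the barriers in these directions. Write $x=(z,y)\in\tore^m\times\tore^{d-m}$ with $1\le m<d$, and let $\xi(x)=z$ be the {\it reaction coordinate}. The ideal bias is the {\it free energy} $A_\star$, given by
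\[
e^{-A_\star(z)}=p(z)=\int_{\tore^{d-m}}e^{-V(z,y)}dy .
\]
Since $A_\star$ is unknown, it has to be learnt during the simulation; see~\cite{LRS} for an account of such methods.

We consider the Adaptive Biasing Potential (ABP) method of~\cite{Dickson,Marsili}, in the form studied by Bena\"im and Br\'ehier~\cite{BB1}:
\begin{equation}\label{eq:ABP}
\begin{cases}
dX_t=-\nabla\bigl(V-A_t\circ\xi\bigr)(X_t)\,dt+\sqrt2\,dW_t,\\[3pt]
\displaystyle\mub_t=\frac{\mub_0+\int_0^t\delta_{X_r}\,d\theta_r}{1+\theta_t},\qquad \theta_t=\int_0^te^{-A_r(\xi(X_r))}dr,\\[9pt]
e^{-A_t(z)}=\int_{\tore^d}k\bigl(z-\xi(x)\bigr)\,\mub_t(dx).
\end{cases}
\end{equation}
By a {\it kernel} $k$ we mean any smooth probability density on $\tore^m$. The starting point $X_0=x_0$ is arbitrary, and we assume throughout that the image of $\mub_0$ by $\xi$ has a smooth positive density $\lambda_0$. Then $\min\lambda_0/(1+t\max k)\le e^{-A_t}\le\max k$, so that~\eqref{eq:ABP} is globally well posed, even if $k$ vanishes somewhere.

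For a positive kernel, it is proved in~\cite{BB1,BB2} that almost surely
\[
\mub_t\to\mu\qquad\text{and}\qquad A_t\to A_\infty=-\log(k*p).
\]
To approach $A_\star$, one must therefore take $k$ close to a Dirac mass. However, the proofs rely on a lower bound for $k$ and on upper bounds for its derivatives, and all of these are lost in that limit. The drift $\nabla A_t$ itself formally becomes the gradient of the logarithm of an occupation density. This leads to our question: {\it does a narrow kernel slow the method down, and is a kernel needed at all?}

Our main result says that for $m=1$ a narrow kernel costs nothing. We write $\|\cdot\|_q$ for the $L^q(\PP)$ norm, $q<\infty$, and $\|\cdot\|_\infty$ for the supremum norm in space.

\begin{theorem}\label{th:unif}
Let $m=1$, $q\in[1,\infty)$, $\alpha\in(0,1/2)$, and let $\ph:\tore^d\to\R$ be smooth. There is a constant $C$, depending only on $V,\lambda_0,q,\alpha,\ph$, such that for every kernel $k$ and every $T\ge0$,
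\begin{equation}\label{eq:main}
\Bigl\|\,\sup_{t\ge T}\|A_t-A_\infty\|_{\CC^\alpha(\tore)}\Bigr\|_q+\Bigl\|\,\sup_{t\ge T}|\mub_t(\ph)-\mu(\ph)|\,\Bigr\|_q\le\frac{C}{\sqrt{1+T}} .
\end{equation}
\end{theorem}

A Taylor expansion of $k*p$ then gives an error bound in which no term grows as the bandwidth shrinks.

\begin{corollary}
Let $m=1$. If $k$ is even and $\int_{-1/2}^{1/2}z^2k(z)dz\le\eps^2$, then
\[
\Bigl\|\,\sup_{t\ge T}\|A_t-A_\star\|_\infty\Bigr\|_q\le C\bigl((1+T)^{-1/2}+\eps^2\bigr),
\]
where $C$ does not depend on $k$, $\eps$ or $T$.
\end{corollary}

One may even take $\eps=0$. Theorem~\ref{th:limit} below constructs ABP processes without a kernel, which converge almost surely to $A_\star$ itself. Theorem~\ref{th:clt} describes their fluctuations, and shows in particular that the rate in~\eqref{eq:main} is optimal.

In every other dimension the answer is reversed.

\begin{theorem}\label{th:high}
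Let $m\ge2$ and $k(z)=\eps^{-m}\tilde k(z/\eps)$, where $\tilde k$ is a smooth probability density supported in the unit ball of $\R^m$, with $\tilde k(0)>0$.
\begin{itemize}
\item[(i)] For every $R>0$ there is $c_R>0$ such that, with $T_\eps=c_R\,\eps^{2-m}\log(1/\eps)$,
\[
\sup_{0\le T\le T_\eps}\PP\Bigl(\sup_{T\le t\le T+1}\|A_t\|_\infty\le R\Bigr)\underset{\eps\to0}\longrightarrow0 .
\]
\item[(ii)] Let $m\ge3$, and let $s_\eps\to\infty$ with $s_\eps=o(\eps^{2-m})$. The time $t_\eps$ defined by $\theta_{t_\eps}=s_\eps$ satisfies $t_\eps\to0$ and $\mub_{t_\eps}\to\delta_{x_0}$ in probability.
\end{itemize}
\end{theorem}

Thus the convergence of the bias in the supremum norm is uniform in the kernel if and only if $m=1$. For $m\ge3$, the weighted measure even collapses instantly onto the starting point.

Let us compare these results with earlier work. The long version~\cite{BB2} of~\cite{BB1} treats more general diffusions and computes the asymptotic mean square error, for a fixed kernel. The discrete-time analysis of~\cite{FJLS} uses a fixed partition. Rates of convergence for mean-field ABP equations, where the bias is computed from the law of $X_t$ rather than from its past, are obtained in~\cite{LLM} and, for smooth solutions of the unregularized equation, in~\cite{Blassel}. The link between biasing potentials and self-repelling polymers is exploited in~\cite{JLZ}, where convergence is proved for finitely many Fourier modes or sites, when the reaction coordinate evolves autonomously. The polymer with Dirac interaction on $\R$ is constructed in~\cite{GG}, for a constant coupling and a random initial environment which is absolutely continuous with respect to the stationary one. Finally, for a scalar ergodic {\it Markov} diffusion it is classical that the local time estimates the invariant density at rate $t^{-1/2}$, see~\cite{Kut,VZ}, whereas the variance of a kernel estimator involves the factor $\eps^{2-m}$ in dimension $m\ge3$, see~\cite{DR}. The new difficulty in Theorem~\ref{th:unif} is that the derivative of the estimator, which diverges as $\eps\to0$, is fed back into the drift. To our knowledge, no convergence estimate uniform in the kernel was known for the dynamics~\eqref{eq:ABP}.

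The article is arranged as follows. Section~\ref{sec:free} describes the dynamics without a kernel and its histograms. Section~\ref{sec:proof} proves Theorem~\ref{th:unif}. The results of Section~\ref{sec:free} are proved in Section~\ref{sec:prooflimit}, and Theorem~\ref{th:high} in Section~\ref{sec:high}.

Two points are not settled here. The processes without a kernel are obtained by compactness: our results hold for every limit point, but we do not prove that there is only one. We also do not claim that the time scale in Theorem~\ref{th:high}(i) is sharp.

\section{Free energy and flat histograms without a kernel}\label{sec:free}

In this section $m=1$. We first rewrite~\eqref{eq:ABP} in a form which makes sense when $k$ is a Dirac mass. We then examine the flat histogram property, which motivates the method.

Lift $X=(X^1,X^\perp)$ to $\R\times\R^{d-1}$, and write $W=(W^1,W^\perp)$. The bias does not appear in the equation
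\begin{equation}\label{eq:perp}
dX_t^\perp=-\nabla_yV(X_t)\,dt+\sqrt2\,dW_t^\perp .
\end{equation}
For the first coordinate, set
\[
U_t(z)=\int_0^ze^{-A_t(\zeta)}d\zeta,\qquad Q_t=U_t(X^1_t),\qquad \mathcal K(z)=\int_{-z}^0k(\zeta)\,d\zeta .
\]
The function $U_t$ is both the distribution function of the current estimate of $p$ and a scale function for the biasing force. (Scale functions that move with the local time are used in~\cite{LST} to construct a reinforced motion.) By~\eqref{eq:ABP},
\begin{equation}\label{eq:dtA}
\partial_te^{-A_t(z)}=\frac{\theta_t'}{1+\theta_t}\Bigl(k\bigl(z-\xi(X_t)\bigr)-e^{-A_t(z)}\Bigr).
\end{equation}
In It\^o's formula for $Q_t$ the two terms containing $\partial_zA_t$ cancel, and we obtain
\begin{equation}\label{eq:Q}
dQ_t=e^{-A_t(X^1_t)}\Bigl[\Bigl(\frac{\mathcal K(X^1_t)-Q_t}{1+\theta_t}-\partial_zV(X_t)\Bigr)dt+\sqrt2\,dW^1_t\Bigr].
\end{equation}

We call {\it kernel-free ABP process} any limit in law of $(X,A,W)$, in the space $\CC\bigl([0,\infty);\R^d\times\CC(\tore)\times\R^d\bigr)$, along a sequence of even kernels converging weakly to $\delta_0$. For such a process, $\theta_t$ and $\mub_t$ are defined by the second line of~\eqref{eq:ABP}.

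\begin{theorem}\label{th:limit}
The laws of $(X,A,W)$, as $k$ ranges over all kernels, form a tight family; in particular kernel-free ABP processes exist. Each of them has the following properties.
\begin{itemize}
\item[(i)] For all $t\ge0$, the image of $\mub_t$ by $\xi$ is exactly $e^{-A_t(z)}dz$.
\item[(ii)] $W$ is a Brownian motion in the filtration of $(X,A,W)$, and \eqref{eq:perp} and~\eqref{eq:Q} hold with $\mathcal K(z)=\lfloor z\rfloor+\frac12$.
\item[(iii)] The bound~\eqref{eq:main} holds with $A_\infty=A_\star$. In particular, almost surely, $\mub_t\to\mu$ weakly and $A_t\to A_\star$ in $\CC^\alpha(\tore)$ for all $\alpha<1/2$.
\end{itemize}
\end{theorem}

Consider a kernel-free ABP process. By (i), the function $(1+\theta_t)e^{-A_t}-\lambda_0$ is the occupation density of $\xi(X)$ for the clock $d\theta_t$. Hence $\xi(X)$ also has an occupation density for the clock $dt$, namely
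\[
\ell_t(z)=\int_0^te^{A_r(z)}\,d_r\bigl[(1+\theta_r)e^{-A_r(z)}\bigr]=\theta_t-\int_0^t(1+\theta_r)\,d_rA_r(z).
\]
This local time is the unweighted {\it histogram} of the reaction coordinate. The formula shows that, up to a function of time only, the added potential $-A_t$ grows by $d\ell_t/(1+\theta_t)$. The process is thus a self-repelling polymer with Dirac interaction and decreasing coupling. Integrating by parts gives an exact relation between the histogram and the error $E_t=A_t-A_\star$:
\begin{equation}\label{eq:hist}
\ell_t=\theta_t-(1+\theta_t)E_t+E_0+\int_0^tE_r\,d\theta_r .
\end{equation}
By (iii), $\theta_t\to\infty$ and $\|E_t\|_\infty\to0$. Since $\int_\tore\ell_t=t$, it follows that almost surely
\begin{equation}\label{eq:flat}
\theta_t/t\to1\qquad\text{and}\qquad\|\ell_t/t-1\|_\infty\to0 .
\end{equation}

So the histogram becomes exactly flat. Flatness is widely used to assess a run, and~\eqref{eq:hist} may suggest that a flatter histogram means a smaller error. At the scale of the fluctuations, this is false. To state the result, let $\mu^\star(dx)=e^{A_\star(z)}\mu(dx)$, and for smooth $f:\tore^d\to\R$ define
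\begin{equation}\label{eq:sigma}
\sigma^2(f)=2\int|\nabla\psi|^2d\mu^\star,\quad\text{where}\quad-\Delta\psi+\nabla(V-A_\star\circ\xi)\cdot\nabla\psi=(p\circ\xi)\bigl(f-\mu(f)\bigr).
\end{equation}
This is the asymptotic variance of the reweighted estimator of $\mu(f)$ when $A_\star$ is known in advance and used as a fixed bias. We write $\Pi g=g-\int_\tore g$.

\begin{theorem}\label{th:clt}
Let $\ph$ be smooth. There is a centered Brownian motion $(B,b)$ with values in $\CC(\tore)\times\R$ such that $\int gB_1+ab_1$ has variance $\sigma^2\bigl((g/p)\circ\xi+a\ph\bigr)$ for all smooth $g$ and all $a\in\R$. For every kernel-free ABP process, as $T\to\infty$,
\[
\Bigl(\sqrt T\,(A_T-A_\star),\ \sqrt T\,\bigl(\mub_T(\ph)-\mu(\ph)\bigr),\ \Bigl(\frac{\ell_{\tau T}-\tau T}{\sqrt T}\Bigr)_{\tau\in[0,1]}\Bigr)\longrightarrow\Bigl(-B_1,\ b_1,\ (\Pi\tilde B_\tau)_{\tau\in[0,1]}\Bigr)
\]
in law in $\CC(\tore)\times\R\times\CC([0,1]\times\tore)$, where $\tilde B$ has the law of $B$ and is independent of $(B_1,b_1)$.
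\end{theorem}

The kernel-free method therefore has the asymptotic variance of the ideal one. Its error at time $T$ is asymptotically independent of all the histograms recorded up to time $T$. These reveal the typical size of the error, but not whether the run at hand is better or worse than typical. For instance, if $g\neq0$ is smooth and $\int_\tore g=0$, then
\[
\frac{T\int_\tore g\,(A_T-A_\star)}{\int_0^Tg(X^1_t)\,dt}
\]
converges in law to a standard Cauchy variable, whatever the potential $V$. That flatness is a poor measure of accuracy has been observed numerically for Wang--Landau type algorithms, see e.g.~\cite{Flat}.

\section{Proof of Theorem~\ref{th:unif}}\label{sec:proof}

We use the change of time of~\cite{BB1} and, as in~\cite{BB2}, a Poisson equation. Two ingredients which came for free with a fixed kernel have to be replaced: the bounds on $A_t$ (Section~\ref{sec:stab}), and the regularity of the solution of the Poisson equation (Section~\ref{sec:poisson}).

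Constants $c,C>0$ never depend on the kernel or on time. It suffices to treat large $q$. We use the Burkholder--Davis--Gundy (BDG) inequality, and Kolmogorov's criterion in the following form~\cite[Theorem I.2.1]{RY}. If a Banach-valued process $(\Theta(a))_{a\in\tore}$ satisfies $\|\Theta(a)-\Theta(a')\|_q\le K|a-a'|^\gamma$, and $0\le\alpha<\gamma-1/q$, then it has a continuous version whose $\alpha$-H\"older seminorm has $L^q$ norm at most $CK$.

\subsection{Change of variables}

Since $\theta'_t\ge\min\lambda_0/(1+\theta_t)$, the map $\theta$ is a $\CC^1$-diffeomorphism of $[0,\infty)$. Following~\cite{BB1}, put
\[
s=\theta_t,\qquad Y_s=X_t,\qquad Z_s=\xi(X_t),\qquad\rho_s=e^{-A_t}.
\]
With $\pi=e^{-V}$, define
\[
\LL^\rho\psi=\pi^{-1}\dv\bigl(\pi\rho^{-1}\nabla\psi\bigr),
\]
where $\rho$ is a function of $z$ alone. There is a Brownian motion $\tilde W$ such that, for any adapted family $(\psi_s)$ which is $\CC^1$ in $s$ with values in $\CC^2(\tore^d)$,
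\begin{equation}\label{eq:ito}
d\psi_s(Y_s)=\bigl(\dot\psi_s+\LL^{\rho_s}\psi_s\bigr)(Y_s)\,ds+\sqrt{2/\rho_s(Z_s)}\;\nabla\psi_s(Y_s)\cdot d\tilde W_s .
\end{equation}
Dots denote derivatives in $s$.

The lift of $Z$ is a continuous semimartingale with absolutely continuous drift, and $d\langle Z\rangle_s=2\,ds/\rho_s(Z_s)$. Its local times are therefore jointly continuous~\cite[Theorem VI.1.7]{RY}. Integrating $\rho_s/2$ against them, we get a jointly continuous function $\lambda_s(z)$ on $[0,\infty)\times\tore$, nondecreasing in $s$, such that
\[
\int_\tore g\,\lambda_s=\int_\tore g\,\lambda_0+\int_0^sg(Z_r)\,dr
\]
for all bounded measurable $g$. In these variables,
\begin{equation}\label{eq:rho}
\rho_s=\frac{k*\lambda_s}{1+s},\qquad\int_\tore\rho_s=1,\qquad\dot\rho_s=\frac{k(\cdot-Z_s)-\rho_s}{1+s},\qquad\|\dot\rho_s\|_{L^1}\le\frac2{1+s}.
\end{equation}
The last bound says that, measured in $L^1$, the adaptation is slow for all kernels at once.

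\subsection{A stability estimate}\label{sec:stab}

Let $\Lambda\in[1,\infty]$ be the smallest random number such that
\[
\Lambda^{-1}\le\frac{\lambda_s(z)}{1+s}\le\Lambda\qquad\text{for all }s\ge0,\ z\in\tore .
\]
By~\eqref{eq:rho}, $\Lambda^{-1}\le\rho_s\le\Lambda$ as well.

\begin{proposition}\label{prop:stab}
For every $q<\infty$, $\|\Lambda\|_q\le C$.
\end{proposition}

\begin{proof}
{\it Step 1: a test function.} Let $\kappa=1+\|\partial_zV\|_\infty$. For $a\in\tore$ and $w\in[0,1]$, set
\begin{gather*}
c_s^\pm(a)=\int_0^1e^{\pm\kappa v}\rho_s(a+v)\,dv,\qquad j_s(a,w)=c_s^-(a)e^{\kappa w}-c_s^+(a)e^{-\kappa w},\\
\Phi_s(a,w)=\int_0^w\rho_s(a+v)\,j_s(a,v)\,dv .
\end{gather*}
Then $\Phi_s(a,0)=0$ and $\Phi_s(a,1)=c_s^-c_s^+-c_s^+c_s^-=0$. With $\{\cdot\}$ denoting the fractional part, the function $\phi(z)=\Phi_s(a,\{z-a\})$ is thus continuous on $\tore$. In the sense of distributions,
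\[
\LL^{\rho_s}\phi=(\partial_wj_s-\partial_zV\,j_s)(a,\{z-a\})-\omega_s(a)\,\delta_a(z),\qquad\omega_s(a)=j_s(a,1)-j_s(a,0).
\]
Because $\rho_s$ has mass one, $c_s^\pm\in[e^{-\kappa},e^\kappa]$. Moreover,
\[
\partial_wj_s-\partial_zV\,j_s=(\kappa-\partial_zV)c_s^-e^{\kappa w}+(\kappa+\partial_zV)c_s^+e^{-\kappa w}.
\]
Together with~\eqref{eq:rho}, this gives the deterministic bounds
\begin{equation}\label{eq:det}
c\le\partial_wj_s-\partial_zV\,j_s\le C,\qquad c\le\omega_s\le C,\qquad|j_s|+|\Phi_s|\le C,\qquad|\dot\Phi_s|\le\frac C{1+s}.
\end{equation}

{\it Step 2: the martingale term.} Write $w_r=\{Z_r-a\}$ and
\[
M_s(a)=\int_0^sj_r(a,w_r)\sqrt{2\rho_r(Z_r)}\,d\tilde W^1_r .
\]
Fix $n>\|\lambda_0\|_\infty$, and set
\[
\tau_n=\inf\bigl\{s:\|\lambda_s\|_\infty\ge n(1+s)\bigr\},\qquad N=\sup_{s\le\tau_n}\frac{\|\lambda_s\|_\infty}{1+s}\in[1,n].
\]
By continuity of $\lambda$, $\tau_n\uparrow\infty$. Up to time $\tau_n$ we have $\rho_r\le N$, so that $\langle M(a)\rangle_{s\wedge\tau_n}\le CN(1+s)$.

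Let $I$ be a closed arc of length $\delta\le1/2$ with endpoints $a,a'$. Outside $I$, the numbers $\{z-a\}$ and $\{z-a'\}$ differ by $\delta$. Since $c^\pm_r(a)=\int_\tore e^{\pm\kappa\{z-a\}}\rho_r(z)dz$, we get
\[
\bigl|j_r(a,\{z-a\})-j_r(a',\{z-a'\})\bigr|^2\le C\Bigl(\delta+\int_I\rho_r+\one_I(z)\Bigr).
\]
Now $\int_I\rho_r\le N\delta$ for $r\le\tau_n$, and $\int_0^{s\wedge\tau_n}\one_I(Z_r)dr\le N\delta(1+s)$. Hence
\[
\langle M(a)-M(a')\rangle_{s\wedge\tau_n}\le C(1+s)\min(N,N^2\delta)\le C(1+s)N^{3/2}\delta^{1/2}.
\]
Let $q>4$. By BDG and Kolmogorov's criterion, $M$ has a jointly continuous version, and
\[
\Bigl\|\sup_{r\le s\wedge\tau_n}\|M_r\|_\infty\Bigr\|_q\le C\|N\|_q^{3/4}(1+s)^{1/2}.
\]
Summing over dyadic values of $1+s$ gives
\begin{equation}\label{eq:Xi}
\|\Xi\|_q\le C\|N\|_q^{3/4},\qquad\text{where }\ \Xi=\sup_{s\le\tau_n}\frac{\|M_s\|_\infty}{(1+s)^{3/4}} .
\end{equation}

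{\it Step 3: a Tanaka formula.} Almost surely, for all $s$ and $a$,
\begin{multline}\label{eq:tanaka}
\int_0^s\omega_r(a)\,d_r\lambda_r(a)=\int_0^s\bigl(\partial_wj_r-\partial_zV(Y_r)\,j_r+\dot\Phi_r\bigr)(a,w_r)\,dr\\
+M_s(a)+\Phi_0(a,w_0)-\Phi_s(a,w_s).
\end{multline}
Indeed, for smooth $g$, the function
\[
z\mapsto\int_\tore g(a)\Phi_s(a,\{z-a\})\,da=\int_0^1g(z-w)\Phi_s(z-w,w)\,dw
\]
is smooth. Applying~\eqref{eq:ito} to it, and using the occupation formula and the stochastic Fubini theorem, we get~\eqref{eq:tanaka} integrated against $g(a)da$. All terms of~\eqref{eq:tanaka} are continuous in $(s,a)$; for the $dr$ integral this holds because $Z$ spends zero time at each point. So~\eqref{eq:tanaka} follows.

{\it Step 4: conclusion.} By~\eqref{eq:det} and~\eqref{eq:tanaka}, for $s\le\tau_n$ and all $a$,
\begin{equation}\label{eq:twosided}
c(1+s)-C(1+\Xi)(1+s)^{3/4}\le\lambda_s(a)\le C(1+\Xi)(1+s).
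\end{equation}
The upper bound and~\eqref{eq:Xi} give $\|N\|_q\le C+C\|N\|_q^{3/4}$. As $N\le n$, it follows that $\|N\|_q+\|\Xi\|_q\le C$, uniformly in $n$. By monotone convergence we may now take $n=\infty$.

The lower bound in~\eqref{eq:twosided} gives $\lambda_s\ge c(1+s)/2$ as soon as $1+s\ge C(1+\Xi)^4$. Before that time we use $\lambda_s\ge\min\lambda_0$. Altogether $\Lambda\le C(1+\Xi)^4$, and $q$ was arbitrary.
\end{proof}

\subsection{The Poisson equation}\label{sec:poisson}

From now on, $u\lesssim v$ means $u\le C\Lambda^Cv$. By Proposition~\ref{prop:stab} and H\"older's inequality, such factors are harmless. This subsection is deterministic: $\rho$ and $\tilde\rho$ are smooth probability densities on $\tore$ with values in $[\Lambda^{-1},\Lambda]$.

The coefficient $\rho$ is rough in one direction only. As for elliptic equations in laminates~\cite{CKV}, we differentiate in the other directions, and we estimate the flux $\rho^{-1}\partial_z\psi$. Put $\TT\psi=\dv_y(\pi\nabla_y\psi)$. With $H^n$ denoting the Sobolev space on $\tore^{d-1}$, let
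\[
|F|_{1,n}=\int_\tore\|F(z,\cdot)\|_{H^n}\,dz,\qquad|F|_{\infty,n}=\sup_{z\in\tore}\|F(z,\cdot)\|_{H^n}.
\]
Note that
\begin{equation}\label{eq:trace}
|F|_{\infty,n}\le|F|_{1,n}+|\partial_zF|_{1,n}.
\end{equation}

\begin{lemma}\label{lem:ell}
Let $\psi,J,F,G$ be smooth functions on $\tore^d$ with $\int\psi\,dx=0$ and
\begin{equation}\label{eq:system}
\partial_z\psi=\rho J+G,\qquad\partial_z(\pi J)+\rho^{-1}\TT\psi=F .
\end{equation}
Then, for each $n\in\N$, $\ |\psi|_{\infty,n}+|J|_{\infty,n}\lesssim|F|_{1,n+4}+|G|_{1,n+4}$.
\end{lemma}

\begin{proof}
Suppose first that $G=0$, so that $\dv(\pi\rho^{-1}\nabla\psi)=F$. For a multi-index $\gamma$ with $|\gamma|\le n$, the function $\psi_\gamma=\partial_y^\gamma\psi$ has mean zero. So $|\psi_\gamma|_{\infty,0}\le C\|\nabla\psi_\gamma\|_{L^2}$, by~\eqref{eq:trace} and Poincar\'e's inequality. Apply $\partial_y^\gamma$ to the equation and integrate against $\psi_\gamma$. Since $\rho$ does not depend on $y$,
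\[
\|\nabla\psi_\gamma\|_{L^2}^2\lesssim|F|_{1,n}|\psi_\gamma|_{\infty,0}+\sum_{|\gamma'|<|\gamma|}\|\nabla\psi_{\gamma'}\|_{L^2}\|\nabla\psi_\gamma\|_{L^2}.
\]
By induction on $|\gamma|$, $\|\nabla\psi_\gamma\|_{L^2}\lesssim|F|_{1,n}$. Therefore $|\psi|_{\infty,n}+|J|_{1,n}\lesssim|F|_{1,n}$ for every $n$. The second equation in~\eqref{eq:system} now gives $|\partial_z(\pi J)|_{1,n}\lesssim|F|_{1,n+2}$, and~\eqref{eq:trace} yields $|J|_{\infty,n}\lesssim|F|_{1,n+2}$.

For general $G$, let $\bar G(y)=\int_\tore G(z,y)dz$, and let $\chi$ be the function $\int_0^z(G-\rho\bar G)(\zeta,y)d\zeta$ minus its mean over $\tore^d$. Since $\int\rho=1$, the function $\chi$ is periodic, and $|\chi|_{\infty,n}+|\bar G|_{\infty,n}\le C|G|_{1,n}$ for every $n$. The pair $(\psi-\chi,J+\bar G)$ solves~\eqref{eq:system} with $0$ in place of $G$ and $F+\bar G\partial_z\pi-\rho^{-1}\TT\chi$ in place of $F$. The first case applies.
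\end{proof}

For smooth $f$, let $\psi=\psi[\rho,f]$ be the smooth solution of
\[
-\LL^\rho\psi=f-\mu(f),\qquad\int\psi\,dx=0,
\]
and let $J=\rho^{-1}\partial_z\psi$. The centering constant $\mu(f)$ does not depend on $\rho$; this is the key observation of~\cite{BB1}. We say that a bounded function $h:\tore\to[0,\infty)$ {\it controls} $f$ if, for all $\rho$ and $z$,
\begin{equation}\label{eq:control}
\|\psi(z,\cdot)\|_{H^{d+6}}+\|J(z,\cdot)\|_{H^{d+6}}\lesssim h(z),
\end{equation}
with constants that do not depend on $f$ or $h$.

\begin{lemma}\label{lem:control}
\begin{itemize}
\item[(a)] Every smooth $f$ is controlled by a constant $C_f$.
\item[(b)] If $f(z,y)=g'(z)$ with $g$ smooth on $\tore$, then $f$ is controlled by $|g|+\|g\|_{L^1}$.
\item[(c)] If $h$ controls $f$, then $\|\psi\|_\infty\lesssim\|h\|_{L^1}$ and $|\nabla\psi(z,y)|\lesssim h(z)$. If moreover $(\tilde\psi,\tilde J)$ is associated with $\tilde\rho$ and $f$, then
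\begin{equation}\label{eq:lip}
\|\psi-\tilde\psi\|_\infty+\|\nabla_y(\psi-\tilde\psi)\|_\infty+\|J-\tilde J\|_\infty\lesssim\int_\tore|\rho-\tilde\rho|\,h .
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
For (a), apply Lemma~\ref{lem:ell} with $G=0$ and $F=-\pi(f-\mu(f))$.

For (b), note that $\mu(f)=-\int gp'$. The pair $(\psi,J+g)$ then solves~\eqref{eq:system} with $G=-\rho g$ and $F=g\,\partial_z\pi-\pi\int gp'$. Hence $|\psi|_{\infty,d+6}+|J+g|_{\infty,d+6}\lesssim\|g\|_{L^1}$.

The first two bounds in (c) follow from~\eqref{eq:control}, \eqref{eq:trace} and the embedding $H^d\subset\CC^1(\tore^{d-1})$. Finally, $(\psi-\tilde\psi,J-\tilde J)$ solves~\eqref{eq:system} with
\[
G=(\rho-\tilde\rho)\tilde J,\qquad F=\frac{\rho-\tilde\rho}{\rho\tilde\rho}\,\TT\tilde\psi .
\]
Lemma~\ref{lem:ell} with $n=d$ gives~\eqref{eq:lip}.
\end{proof}

\subsection{Martingale decomposition and end of the proof}

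Let $h$ control $f$, and put $\psi_s=\psi[\rho_s,f]$. For a given kernel, $s\mapsto\psi_s$ is $\CC^1$ with values in $\CC^2(\tore^d)$, by standard elliptic theory. By~\eqref{eq:ito},
\[
S_s(f):=\int_0^s\bigl(f(Y_r)-\mu(f)\bigr)dr=\mathcal M_s(f)+\mathcal R_s(f),
\]
where
\[
\mathcal M_s(f)=\int_0^s\sqrt{2/\rho_r(Z_r)}\;\nabla\psi_r(Y_r)\cdot d\tilde W_r,\qquad\mathcal R_s(f)=\psi_0(Y_0)-\psi_s(Y_s)+\int_0^s\dot\psi_r(Y_r)\,dr .
\]
Lemma~\ref{lem:control}(c) and the occupation formula give
\[
\langle\mathcal M(f)\rangle_s\lesssim\int_0^sh(Z_r)^2dr\lesssim(1+s)\|h\|_{L^2}^2 .
\]
By~\eqref{eq:lip}, $\|\dot\psi_r\|_\infty\lesssim\int_\tore|\dot\rho_r|h$. Since $\int_0^sk(z-Z_r)dr\le\Lambda(1+s)$, an integration by parts in time and~\eqref{eq:rho} show that $\int_0^s|\dot\rho_r(z)|dr\le3\Lambda\log(e+s)$ for every $z$. Hence
\begin{equation}\label{eq:rem}
|\mathcal R_s(f)|\lesssim\|h\|_{L^1}\log(e+s).
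\end{equation}
With BDG and Proposition~\ref{prop:stab}, we conclude that
\begin{equation}\label{eq:S}
\Bigl\|\sup_{r\le s}|S_r(f)|\Bigr\|_q\le C\|h\|_{L^2}\sqrt{1+s}.
\end{equation}

Now define
\[
D_s=\lambda_s-\lambda_0-s\,p ,
\]
so that $S_s(g'\circ\xi)=\int g'D_s$. Take for $g$ mollifications of the indicator function of the shorter arc between $a$ and $a'$. Lemma~\ref{lem:control}(b), the bound~\eqref{eq:S} and Fatou's lemma give
\[
\Bigl\|\sup_{r\le s}|D_r(a)-D_r(a')|\Bigr\|_q\le C|a-a'|^{1/2}\sqrt{1+s}.
\]
Since $\int_\tore D_r=0$, Kolmogorov's criterion yields, for $\alpha<1/2$ and $q$ large,
\begin{equation}\label{eq:D}
\Bigl\|\sup_{r\le s}\|D_r\|_{\CC^\alpha}\Bigr\|_q\le C\sqrt{1+s}.
\end{equation}

It remains to return to the original time. For $s=\theta_t$,
\begin{equation}\label{eq:back}
\rho_s-k*p=\frac{k*(D_s+\lambda_0-p)}{1+s},\qquad\mub_t(\ph)-\mu(\ph)=\frac{S_s(\ph)+\mub_0(\ph)-\mu(\ph)}{1+s}.
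\end{equation}
Convolution by $k$ does not increase the $\CC^\alpha$ norm, $1/(k*p)$ is bounded in $\CC^1$, and $\rho_s/(k*p)\ge c/\Lambda$. So $\|A_t-A_\infty\|_{\CC^\alpha}\lesssim(1+\|D_s\|_{\CC^\alpha})/(1+s)$. If $t\ge T$, then $s\ge T/\Lambda$, and therefore $1+T+s\le2\Lambda(1+s)$. Consequently
\[
\sup_{t\ge T}\Bigl(\|A_t-A_\infty\|_{\CC^\alpha}+|\mub_t(\ph)-\mu(\ph)|\Bigr)\lesssim\sup_{s\ge0}\frac{1+\|D_s\|_{\CC^\alpha}+|S_s(\ph)|}{1+T+s}.
\]
Split the last supremum into the ranges $2^i(1+T)\le1+T+s<2^{i+1}(1+T)$, $i\ge0$. By~\eqref{eq:S} and~\eqref{eq:D}, its $L^{2q}$ norm is at most $C\sum_i(2^i(1+T))^{-1/2}$. H\"older's inequality and Proposition~\ref{prop:stab} complete the proof of Theorem~\ref{th:unif}.\qed

\section{Proofs of Theorems~\ref{th:limit} and~\ref{th:clt}}\label{sec:prooflimit}

\subsection{Removing the kernel}

By Theorem~\ref{th:unif}, $\sup_t\|A_t\|_{\CC^\alpha}$ is bounded in $L^q$, uniformly in $k$. By~\eqref{eq:dtA}, $\|\partial_tA_t\|_{L^1}\le2\Lambda^2$. On a ball of $\CC^\alpha(\tore)$, the $L^1$ and supremum distances are uniformly equivalent. The laws of $A$ are therefore tight, by the Arzel\`a--Ascoli theorem.

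Both $\mathcal K(z)$ and $U_t(z)$ lie in $[\lfloor z\rfloor,\lfloor z\rfloor+1]$. So the coefficients of~\eqref{eq:Q} are bounded by $C\Lambda$, and the laws of $Q$ are tight by BDG and Kolmogorov's tightness criterion. Since $\partial_zU_t\ge\Lambda^{-1}$ and $|\partial_tU_t|\le2\Lambda$,
\[
|X^1_t-X^1_r|\le\Lambda|Q_t-Q_r|+2\Lambda^2|t-r| .
\]
Thus the laws of $X^1$ are tight. Those of $X^\perp$ are tight by~\eqref{eq:perp}.

Let $(X^n,A^n,W^n)$ converge in law to $(X,A,W)$ along even kernels $k_n\to\delta_0$. The processes $\theta$, $\mub$ and $Q$ are continuous functions of $(X,A)$. For continuous $g$, we pass to the limit in $\int ge^{-A^n_t}=\mub^n_t\bigl((k_n*g)\circ\xi\bigr)$ and obtain (i).

The increments of $W^n$ after time $t$ are independent of $(X^n,A^n,W^n)$ up to time $t$, and this property passes to the limit. By (i), $X^1$ spends zero time in $\Z$. The functions $\mathcal K_n(z)-\lfloor z\rfloor-\frac12$ are bounded, and they tend to $0$ locally uniformly on $\R\setminus\Z$ because $k_n$ is even. Hence the drift terms in~\eqref{eq:perp} and~\eqref{eq:Q} converge. The integrands $e^{-A^n_t(X_t^{n,1})}$ converge in law, locally uniformly and jointly with the Brownian motions $W^n$. The stochastic integrals then converge jointly with the other terms~\cite[Theorem 2.2]{KP}. This proves (ii).

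Finally, $-\log(k_n*p)\to A_\star$ in $\CC^1$, and the suprema in~\eqref{eq:main} are lower semicontinuous functions of $(X,A)$. Fatou's lemma gives the bound in (iii). Almost sure convergence follows, since these suprema decrease with $T$.\qed

\subsection{Fluctuations}

{\it Step 1: smooth observables.} Consider~\eqref{eq:ABP} with arbitrary kernels $k_n\to\delta_0$, and let $T_n\to\infty$. No relation between the two sequences is assumed. Fix a smooth $f$, and let $\psi^\star=\psi[p,f]$; this function solves the equation in~\eqref{eq:sigma}. We may enlarge $\Lambda$ by a constant factor so that $\Lambda^{-1}\le p\le\Lambda$. By Lemma~\ref{lem:control}(a) and (c), with constants depending on $f$,
\[
\bigl\|\rho_r^{-1}|\nabla\psi_r|^2-p^{-1}|\nabla\psi^\star|^2\bigr\|_\infty\lesssim\|\rho_r-p\|_\infty .
\]
By~\eqref{eq:D} and~\eqref{eq:back}, the $L^q$ norm of $\|\rho_r-p\|_\infty$ is at most $C(1+r)^{-1/2}+\|k_n*p-p\|_\infty$. Applying also~\eqref{eq:S} to the smooth function $2p^{-1}|\nabla\psi^\star|^2$, whose mean under $\mu$ is $\sigma^2(f)$, we get for each $\tau\ge0$
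\[
T_n^{-1}\langle\mathcal M(f)\rangle_{\tau T_n}\to\tau\sigma^2(f)\qquad\text{in probability}.
\]
Cross brackets converge by polarization, and the remainder is negligible by~\eqref{eq:rem}. By the martingale central limit theorem~\cite[Theorem 7.1.4]{EK}, the processes $\bigl(T_n^{-1/2}S_{\tau T_n}(f)\bigr)_{\tau\in[0,2]}$, for finitely many $f$, converge jointly in law to a Brownian motion whose covariance is given by the quadratic form $\sigma^2$.

{\it Step 2: the field $D$.} The Fourier coefficients of $D_s$ are of the form $S_s(f)$. So each Fej\'er mean of $T_n^{-1/2}D_{\tau T_n}$ converges in law, by Step 1. By~\eqref{eq:D}, the Fej\'er means approximate $T_n^{-1/2}D_{\tau T_n}$ in $L^q\bigl(\PP;\CC([0,2]\times\tore)\bigr)$, uniformly in $n$. This gives tightness, and Step 1 identifies the limit:
\begin{equation}\label{eq:fclt}
T_n^{-1/2}\bigl(D_{\tau T_n}/p,\ S_{\tau T_n}(\ph)\bigr)_{\tau\in[0,2]}\longrightarrow(B_\tau,b_\tau)_{\tau\in[0,2]}
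\end{equation}
in law, for the uniform topology. In particular, the Brownian motion $(B,b)$ of the statement exists.

{\it Step 3: transfer to a kernel-free process.} For such a process, set $\lambda_s=(1+s)e^{-A_t}$ with $s=\theta_t$, and define $D_s$ and $S_s(\ph)$ as before. Let $k_n$ be the kernels which produce it. Since $\theta$ is strictly increasing and unbounded, the inverse time changes converge jointly with $(X^n,A^n)$. By~\eqref{eq:D}, $\lambda^n_s-k_n*\lambda^n_s\to0$ in probability, uniformly in $z$ and locally uniformly in $s$. Hence $(D^n,S^n(\ph))$ converges in law to $(D,S(\ph))$ on every bounded time interval.

Given any sequence $T_i\to\infty$, choose $n_i\to\infty$ such that the laws of the processes rescaled as in~\eqref{eq:fclt} at scale $T_i$, with kernel $k_{n_i}$ and without kernel, are within Prokhorov distance $1/i$. Step 2 applies to $(k_{n_i},T_i)$. So~\eqref{eq:fclt} holds for the kernel-free process. The bound~\eqref{eq:D} holds for it too, by Fatou's lemma. In particular, $\|D_s\|_\infty=O(s^{3/5})$ almost surely as $s\to\infty$, by the Borel--Cantelli lemma along powers of $2$.

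{\it Step 4: the histogram.} Let $s=\theta_t$. We have
\[
E_t=-\log\Bigl(1+\frac{D_s+\lambda_0-p}{(1+s)p}\Bigr),
\]
and the argument of the logarithm is almost surely bounded away from zero. So, almost surely and uniformly in $z$,
\[
(1+s)E_t=-D_s/p+O\bigl((1+s)^{1/5}\bigr).
\]
Apply $\Pi$ to~\eqref{eq:hist}. Since $\Pi\ell_t=\ell_t-t$, we find
\[
\ell_t-t=\Pi\Bigl(\frac{D_s}p-\int_0^s\frac{D_r}{p}\,\frac{dr}{1+r}\Bigr)+O\bigl((1+s)^{1/5}\bigr).
\]
By~\eqref{eq:flat}, $\theta_{\tau T}/T\to\tau$ uniformly in $\tau\in[0,1]$. By~\eqref{eq:D}, for every $\eta>0$ the range $r\le\eta T$ contributes at most $C\sqrt{\eta T}$ to the expected supremum norm of the integral. Using~\eqref{eq:fclt} and the second identity in~\eqref{eq:back}, and letting $T\to\infty$ and then $\eta\to0$, we obtain the convergence stated in Theorem~\ref{th:clt}, with
\[
\tilde B_\tau=B_\tau-\int_0^\tau B_v\,\frac{dv}v=\int_0^\tau\Bigl(1-\log\frac\tau v\Bigr)dB_v .
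\]
This is the transformation of Brownian motion studied by Jeulin and Yor~\cite{JY}. For $\tau\le\tau'$,
\[
\int_0^\tau\Bigl(1-\log\frac\tau v\Bigr)dv=0,\qquad\int_0^\tau\Bigl(1-\log\frac\tau v\Bigr)\Bigl(1-\log\frac{\tau'}v\Bigr)dv=\tau .
\]
All variables are jointly Gaussian. The first identity shows that $(\tilde B_\tau)_{\tau\le1}$ is independent of $(B_1,b_1)$, and the second that $\tilde B$ has the law of $B$.\qed

\section{Proof of Theorem~\ref{th:high}}\label{sec:high}

We work in the original time, and write $\zeta_t=\xi(X_t)$. Constants do not depend on $\eps$. Choose $\delta,k_0>0$ such that $\tilde k\ge k_0$ on the ball $B(0,2\delta)$. The function
\[
u_t=(1+\theta_t)e^{-A_t}=k*\lambda_0+\int_0^tk(\cdot-\zeta_r)\,d\theta_r
\]
is nondecreasing in $t$. Formula~\eqref{eq:dtA} remains valid.

\subsection{The bias does not settle}

We first draw two consequences of the inequality $\|A_t\|_\infty\le R$. For $r\le t$, we have $\frac d{dr}(1+\theta_r)^2=2u_r(\zeta_r)\le2e^R(1+\theta_t)$. Integrating over $[0,t]$ gives
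\begin{equation}\label{eq:theta}
\theta_t\le2e^Rt .
\end{equation}
Next, the image of $\mub_t$ by $\xi$ gives mass at most $e^R\eps^m/k_0$ to each ball of radius $\delta\eps$. By covering, it gives mass at most $C_R\eps^m$ to each ball of radius $\eps$. Since $|\nabla k|\le C\eps^{-m-1}$,
\begin{equation}\label{eq:grad}
\|\nabla A_t\|_\infty\le C_R/\eps .
\end{equation}

Fix $T\le T_\eps$, and let $\mathcal E$ be the event in (i). Let $\hat\zeta$ be the process on $[T,T+1]$ obtained from $\zeta$ by switching off the drift after the time $\inf\{t\ge T:\|A_t\|_\infty>R\}$. It coincides with $\zeta$ on $\mathcal E$. After rescaling space by $\eps$ and time by $\eps^2$, it is $\sqrt2$ times a Brownian motion plus an adapted drift, which is bounded by a constant depending on $R$, thanks to~\eqref{eq:grad}.

By Girsanov's theorem and the Cauchy--Schwarz inequality, there is thus $\eta=\eta(R)\in(0,1)$ with the following property. Whenever $\hat\zeta$ is in a ball $B(z,\delta\eps/2)$, the conditional probability that it stays in $B(z,\delta\eps)$ for a time $\eps^2$, and ends in $B(z,\delta\eps/2)$, is at least $\eta$.

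Let $n=\lfloor\log(1/\eps)/\log(1/\eta)\rfloor$, and take $\lfloor1/(n\eps^2)\rfloor$ consecutive blocks of length $n\eps^2$ in $[T,T+1]$. Call a block {\it slow} if $\hat\zeta$ stays within $\delta\eps$ of its position $z$ at the start of the block. Given the past, each block is slow with probability at least $\eta^n\ge\eps$.

Suppose that $\mathcal E$ occurs and that some block is slow. For small $\eps$, \eqref{eq:dtA} and~\eqref{eq:theta} give, throughout this block,
\[
\partial_te^{-A_t(z)}\ge\frac{e^{-R}(k_0\eps^{-m}-e^R)}{1+2e^R(T_\eps+1)}\ge\frac{k_0e^{-2R}\eps^{-m}}{4T_\eps}.
\]
Hence
\[
e^R\ge\frac{k_0e^{-2R}\,n}{4c_R\log(1/\eps)} .
\]
If we choose $c_R<k_0e^{-3R}/\bigl(4\log(1/\eta)\bigr)$, this is false for small $\eps$. So no block is slow on $\mathcal E$, and
\[
\PP(\mathcal E)\le(1-\eps)^{\lfloor1/(n\eps^2)\rfloor}\longrightarrow0,
\]
uniformly in $T\le T_\eps$. This proves (i).

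\subsection{Collapse onto the starting point}

Let $\tau$ be the exit time of $\zeta$ from $B(\zeta_0,\delta\eps)$. For $t\le\tau$,
\[
u_t(\zeta_t)\ge\min\lambda_0+k_0\eps^{-m}\theta_t,\qquad|\nabla u_t(\zeta_t)|\le C+C\eps^{-m-1}\theta_t .
\]
Hence the drift of $\zeta$ is at most $C/\eps$ up to time $\tau$, and $\theta_t'\ge c(1+\eps^{-m}\theta_t)/(1+\theta_t)$. Put
\[
h_\eps=\frac1c\int_0^{s_\eps}\frac{1+s}{1+\eps^{-m}s}\,ds\le C\eps^m\bigl(s_\eps+\log(1/\eps)\bigr).
\]
Since $m\ge3$ and $s_\eps=o(\eps^{2-m})$, we have $h_\eps=o(\eps^2)$. Over $[0,h_\eps\wedge\tau]$, both the drift and the noise move $\zeta$ by $o(\eps)$ in probability, so $\PP(\tau\le h_\eps)\to0$.

On the event $\{\tau>h_\eps\}$, the differential inequality for $\theta$ gives $t_\eps\le h_\eps$. The remaining coordinates of $X$ have bounded drift, so $\sup_{t\le h_\eps}|X_t-x_0|\to0$ in probability. Finally, the trajectory up to time $t_\eps$ carries a fraction $s_\eps/(1+s_\eps)\to1$ of the mass of $\mub_{t_\eps}$. This proves (ii).\qed

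\end{document}
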